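# A short proof of the half-reduction bound for the truncated conjugate gradient method on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan proved that, when a strictly convex quadratic function is minimized in a ball, the truncated conjugate gradient method started at the centre attains at least half of the optimal reduction. We give a short proof of this theorem, which is valid for every positive semi-definite Hessian. The optimal value is bounded from below by the tangent plane at one of the iterates. Apart from convexity, the proof needs only the recurrences of the method and their classical orthogonality relations.

**Key words.** trust region subproblem – conjugate gradient – convexity

## 1. Introduction

A trust region method for minimizing a smooth function finds its trial steps from the subproblem

$$\min_{d\in\mathbb R^n}\ \phi(d)=g^Td+\tfrac12 d^TBd \qquad\text{subject to}\qquad \|d\|\le\Delta. \tag{1}$$

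Here $g\in\mathbb R^n$, the matrix $B$ is symmetric, $\Delta>0$, and the norm is Euclidean. For large $n$ one usually settles for an approximate solution, such as the one produced by the truncated conjugate gradient (CG) method of Toint [5] and Steihaug [4]. Yuan [7, Theorem 2] proved that, for positive definite $B$, this method loses at most half of the reduction of $\phi$ that is available in the ball. An account of the method and of this result can be found in Conn, Gould and Toint [1, Section 7.5].

Our purpose is to prove Yuan's theorem by a simpler argument, which also allows $B$ to be positive semi-definite. It rests on two observations about the tangent planes of $\phi$ at the CG iterates. First, no feasible point is better than the computed step for all of these planes at once. Second, on the way from its iterate to the computed step, each plane falls at most twice as far as $\phi$ does. The theorem follows because a convex function lies above its tangent planes.

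## 2. The truncated CG method

Write $g_k=\nabla\phi(x_k)=g+Bx_k$. Starting from $x_1=0$ and $d_1=-g_1$, the CG recurrences are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=-\frac{g_k^Td_k}{d_k^TBd_k}, \tag{2}$$

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}. \tag{3}$$

The following textbook relations are due to Hestenes and Stiefel [2]. We include the usual induction to keep the paper self-contained.

**Lemma 1.** *If $g_j\ne0$ and $d_j^TBd_j>0$ for all $j<k$, then*

$$g_k^Td_k=-\|g_k\|^2,\qquad g_k^Td_j=d_k^TBd_j=0\quad(j<k). \tag{4}$$

*Proof.* The case $k=1$ is clear. Suppose that (4) holds for all indices up to $k$, and that the hypothesis holds for $k+1$. Then $\alpha_1,\dots,\alpha_k>0$. The vector $g_{k+1}=g_k+\alpha_kBd_k$ is orthogonal to $d_1,\dots,d_{k-1}$ by (4), and to $d_k$ by (2). By (3), it is therefore orthogonal to $g_1,\dots,g_k$, and $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$. Since $\alpha_jBd_j=g_{j+1}-g_j$, we obtain

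$$\alpha_jd_{k+1}^TBd_j=-g_{k+1}^Tg_{j+1}+\beta_k\alpha_jd_k^TBd_j\qquad(j\le k).$$

For $j<k$ both terms on the right vanish. For $j=k$ their sum is $-\|g_{k+1}\|^2+\beta_k\|g_k\|^2=0$. □

**Algorithm 1.** *(Truncated CG method [4, 5])*

*Step 0.* Put $x_1=0$, $d_1=-g$ and $k=1$.

*Step 1.* If $g_k=0$, return $x^*=x_k$.

*Step 2.* If $d_k^TBd_k>0$ and $\|x_k+\alpha_kd_k\|<\Delta$, apply (2)–(3), increase $k$ by one and go to Step 1.

*Step 3.* Otherwise return $x^*=x_k+\tau d_k$, where $\tau>0$ is determined by $\|x^*\|=\Delta$.

The algorithm stops with $k\le n+1$, because the gradients are mutually orthogonal. Each step accepted in Step 2 minimizes $\phi$ along a line, so every iterate satisfies

$$\phi(x_i)\le\phi(x_1)=0. \tag{5}$$

In Step 3 we have $\|x_k\|<\Delta$ and, by (4), $d_k\ne0$. Hence $\tau$ exists and is unique, and $\tau\le\alpha_k$ whenever $d_k^TBd_k>0$.

Let $d^*$ be a global solution of (1). Yuan's bound for positive definite $B$ is

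$$\phi(0)-\phi(x^*)\ge\tfrac12\,[\phi(0)-\phi(d^*)]. \tag{6}$$

As reported in [7], Yuan first proved (6) for $n=2$, and Tseng obtained the constant $1/3$ for general $n$. The proof of (6) in [7] reduces $B$ to tridiagonal form and expresses the gradients through determinants. It then represents $d^*$ as the end of a second CG path, generated by $B+\lambda I$ with $\lambda$ the Lagrange multiplier of (1). An inductive comparison of the two paths, coordinate by coordinate, gives $g^Tx^*\le g^Td^*$, from which (6) is deduced. We know of no earlier proof of (6) that avoids this comparison. The proof below uses none of these steps, and it does not pass through the inequality $g^Tx^*\le g^Td^*$.

Recently Wei, Zhu and Xia [6] obtained bounds of the same type for projected gradient descent on convex functions with $L$-Lipschitz gradient, with stepsizes at most $1/L$, and for an accelerated gradient scheme. Their results give a constant larger than $1/2$ for Algorithm 1 in a special case in which it stops at its first step. For the general case they refer to [7].

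## 3. Tangent planes at the CG iterates

In this section we suppose that Algorithm 1 stops in Step 3 of iteration $k$. Then

$$x^*-x_i=\sum_{j=i}^{k-1}\alpha_jd_j+\tau d_k\qquad(1\le i\le k), \tag{7}$$

and all the coefficients on the right are positive.

**Lemma 2.** *If $\|d\|\le\Delta$, then $g_i^Td\ge g_i^Tx^*$ for some $i\le k$.*

*Proof.* Otherwise $v=d-x^*$ satisfies $g_i^Tv<0$ for all $i\le k$. Since $d_1=-g_1$ and $\beta_j\ge0$, the recurrence (3) gives $d_j^Tv>0$ for $j=1,\dots,k$ in turn. Thus $v^Tx^*>0$, by (7) with $i=1$. But then $\|d\|^2=\|x^*+v\|^2>\|x^*\|^2=\Delta^2$, a contradiction. □

**Lemma 3.** *For every $i\le k$ we have $g_i^T(x^*-x_i)\ge2\,[\phi(x^*)-\phi(x_i)]$.*

*Proof.* Let $g_*=\nabla\phi(x^*)=g_k+\tau Bd_k$. By (4), $g_*^Td_j=0$ for $j<k$. Also

$$g_*^Td_k=-\|g_k\|^2+\tau d_k^TBd_k\le0,$$

because either $d_k^TBd_k\le0$ or $\tau\le\alpha_k$. Hence $g_*^T(x^*-x_i)\le0$ by (7). As $\phi$ is quadratic,

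$$2\,[\phi(x^*)-\phi(x_i)]=(g_i+g_*)^T(x^*-x_i)\le g_i^T(x^*-x_i). \qquad\square$$

Both lemmas have antecedents. Lemma 2 is the easy direction of Farkas' lemma, applied to the known fact that points on the CG path are nonnegative combinations of negative gradients (see [7, Lemmas 2 and 5]). The case $i=1$ of Lemma 3 is Yuan's [7, Corollary 3 and (85)]. Bounding a convex function by its tangent planes at past iterates is also a standard device, familiar from Kelley's cutting-plane method [3]. The simplification comes from having Lemma 3 at every iterate, so that Lemma 2 is free to choose the plane.

## 4. Comparison with the exact solution

**Theorem 1.** *Let $\Delta>0$ and $g\in\mathbb R^n$, and let $B$ be symmetric and positive semi-definite. Then the point $x^*$ returned by Algorithm 1 satisfies $\phi(d)\ge2\phi(x^*)$ for all $d$ with $\|d\|\le\Delta$. In particular, (6) holds.*

*Proof.* If the algorithm stops in Step 1, then $x^*$ minimizes the convex function $\phi$ on $\mathbb R^n$, and $\phi(d)\ge\phi(x^*)\ge2\phi(x^*)$ by (5).

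If it stops in Step 3, take the index $i$ given by Lemma 2. Applying convexity, Lemma 2, Lemma 3 and (5), in this order, we find

$$\begin{aligned}
\phi(d)&\ge\phi(x_i)+g_i^T(d-x_i)\\
&\ge\phi(x_i)+g_i^T(x^*-x_i)\\
&\ge2\phi(x^*)-\phi(x_i)\\
&\ge2\phi(x^*).
\end{aligned} \tag{8}$$

Since $\phi(0)=0$, the choice $d=d^*$ gives (6). □

The constant $1/2$ cannot be increased, even for positive definite $B$ and $n=2$. To see this, take $m>0$ and

$$\Delta=1,\qquad g=\begin{pmatrix}-1\\0\end{pmatrix},\qquad B=\begin{pmatrix}1&-m\\-m&m^2+1\end{pmatrix}. \tag{9}$$

Algorithm 1 returns $x^*=(1,0)^T$, and $\phi(x^*)=-1/2$. At the feasible point $d=(m,1)^T/\sqrt{m^2+1}$ we have

$$\phi(d)=-\frac{m}{\sqrt{m^2+1}}+\frac1{2(m^2+1)}\ \longrightarrow\ -1\qquad(m\to\infty). \tag{10}$$

Finally, as noted in [7], the bound carries over to the preconditioned method. With a symmetric positive definite preconditioner $M$ and the matching trust region $d^TMd\le\Delta^2$, that method is Algorithm 1 in the variable $M^{1/2}d$, so Theorem 1 applies to it whenever $B$ is positive semi-definite.
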